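# SETH LOWER BOUNDS FOR RARE-EVENT SIMULATION OF LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how fast one can estimate the probability $p$ that a linear program with a normal right hand side is feasible and has an optimal value above a threshold. Naive Monte Carlo needs about $1/p$ trials, while the logarithmically efficient scheme of Ahn and Zheng (2021) needs a list of bases that can be exponentially long. Assuming the randomized strong exponential time hypothesis (SETH), we bound the exponent $\alpha$ of any method whose cost is $p^{-\alpha}$ times a polynomial in the size of the program. For network programs with independent shocks that are infeasible with probability at most $p^\beta$, where $0<\beta<1$, we show that $\alpha\ge 1-\beta$. The exponent of naive Monte Carlo is therefore optimal if infeasibility is only required to be rare. For programs that are always feasible, we show that $\alpha>2/9$, and that a power of $1/p$ is needed even to approximate $\log p$ within a constant factor.

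## 1 INTRODUCTION

Losses in interbank and distribution networks are often modeled as optimal values of linear programs with random data (Eisenberg and Noe 2001; Blanchet et al. 2019). Estimating the probability $p$ of a large loss involves two difficulties: the event is rare, and the program is large. Naive Monte Carlo copes with size, since each trial takes polynomial time, but it requires about $1/p$ trials.

Ahn and Zheng (2021) address rarity. For a normal right hand side, they split the event according to the optimal basis and apply importance sampling to each piece. Their estimator is logarithmically efficient as the threshold grows with the program fixed. Related methods treat unions of half-spaces (Ahn and Kim 2018; Owen et al. 2019) and single convex pieces (Ahn and Zheng 2023). Applied to a linear program, these methods need a list of bases or dual vertices, which may be exponentially long. Remark 2 of Ahn and Zheng (2021) leaves open how to find the significant bases of a large program. In this paper, we ask whether any method can cope with both size and rarity.

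Negative results in the simulation literature mostly concern particular samplers. Changes of measure suggested by large deviations can perform poorly (Glasserman and Wang 1997), and exponential tilting can deteriorate with the dimension (Bai et al. 2023). The sample size required by a given proposal is well understood (Chatterjee and Diaconis 2018; Beh et al. 2026). None of these results restricts a general algorithm that can read the program.

The complexity literature does cover such algorithms, but asks different questions. For a program that is always feasible, computing the decay rate of $p$ amounts to maximizing a norm over the dual polytope. That problem is NP-hard (Bodlaender et al. 1990), hard to approximate (Brieden 2002), and W[1]-hard in the dimension (Knauer et al. 2015). Expected optimal values are #P-hard to compute to high precision (Hanasusanto et al. 2016), and worst-case cascades are hard to compute in certain financial networks (Hemenway and Khanna 2016). These works do not say which power of $1/p$ is necessary, and we know of no published bound that does.

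Our contribution is to give such bounds under SETH. For the network model used by Ahn and Zheng (2021), with independent shocks and a vanishing probability of infeasibility, no exponent below that of naive Monte Carlo is attainable. In the hard instances, infeasibility is rare but may be more likely than the target event. We therefore also treat general programs that are always feasible, for which we rule out every exponent up to $2/9$. We do not know whether this second bound can be raised to $1$. It can if the costs are also random and may be perfectly correlated with the right hand side.

We write $[k]=\{1,\dots,k\}$ and $x^+=\max\{x,0\}$. Logarithms are natural, and $\overline\Phi$ is the standard normal tail function. Variables denoted by $g$ with distinct subscripts are independent standard normals.

Section 2 defines the computational problem and relates it to satisfiability. Section 3 states the lower bounds and describes the hard instances. Section 4 evaluates the exponents, and Section 5 concludes. All proofs are in the appendix.

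## 2 PROBLEM FORMULATION

### 2.1 The Main Problem

Let
$$h(\mathbf b)=\min\{\mathbf c^\top\mathbf x:\ \mathbf A\mathbf x=\mathbf b,\ \mathbf x\ge\mathbf 0\},\tag{1}$$
with $h(\mathbf b)=\infty$ if the program is infeasible. The matrix $\mathbf A$ has $m$ linearly independent rows, and $\mathbf b$ is normal with mean $\boldsymbol\mu$ and positive definite covariance matrix $\boldsymbol\Sigma$. An *instance* consists of rational data $(\mathbf A,\mathbf c,\boldsymbol\mu,\boldsymbol\Sigma,v)$, and its *size* $s$ is their encoding length. Put
$$p=\mathsf P(v\le h(\mathbf b)<\infty),\qquad r=\mathsf P(h(\mathbf b)=\infty).$$
This $p$ is the quantity that equation (3) of Ahn and Zheng (2021) decomposes over bases.

We prove our bounds for a task that is easier than estimation. For $\kappa\ge1$, a *$\kappa$-test* is a randomized algorithm that receives an instance and a level $\rho\in(0,1)$. With probability at least $2/3$, it must accept if $p\ge\rho$ and reject if $p\le\rho^\kappa/10$. A *test* is a 1-test. A $\kappa$-test has *exponent $\alpha$* on a class of instances if, on that class, it is correct and takes at most $Cs^C\rho^{-\alpha}$ steps for some constant $C$. Naive Monte Carlo has exponent $1$, up to logarithmic factors for the precision of the normal variates.

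**Remark 1** The usual guarantees in simulation yield tests with the same exponent.

- Suppose an algorithm returns a value in $[p/2,2p]$ within $Cs^Cp^{-\alpha}$ steps with probability at least $2/3$. Stop it after $Cs^C\rho^{-\alpha}$ steps, and accept if it has returned at least $\rho/2$.
- An algorithm that returns a value in $[p^\kappa,p]$ gives a $\kappa$-test in the same way, with cutoff $\rho^\kappa$.
- Suppose a nonnegative unbiased estimator has polynomial setup and sampling costs and relative variance at most $Cs^Cp^{-\alpha}$. Average $\lceil12Cs^C\rho^{-\alpha}\rceil$ trials and compare with $\rho/2$. This is a test by the inequalities of Chebyshev and Markov.

### 2.2 Theoretical Motivation from Satisfiability

A *formula of width $q$* is a nonempty conjunction of distinct clauses, each involving exactly $q$ of $N$ Boolean variables. We use the randomized form of the hypothesis of Impagliazzo and Paturi (2001).

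**SETH.** *For every $a<1$ there is a $q$ such that no bounded-error randomized algorithm decides the satisfiability of formulas of width $q$ in time $O(2^{aN})$.*

Given a constant $\gamma\in(0,1)$, we define $L$ and choose a power of two $\rho$ so that
$$e^{\gamma L}=2^N,\qquad \log(1/\rho)=L+L^{2/3}+O(1).\tag{2}$$
Asymptotic notation refers to $N\to\infty$ with $q$ and all constant parameters fixed. We add $O(1)$ unused variables when $N$ must be divisible by a constant.

**Lemma 1** *Fix $\gamma\in(0,1)$, $\kappa\ge1$, and a class of instances. Suppose that for every sufficiently large $k$ and every $q$, formulas of width $q$ with $N$ large can be converted in time $O(e^{3L/k})$ into instances of the class such that*

- *$p\ge\rho$ if the formula is satisfiable, and*
- *$p\le\rho^\kappa/10$ otherwise.*

*Then, under SETH, no $\kappa$-test on the class has an exponent $\alpha<\gamma$.*

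The basic idea is to divide the variables into $k$ groups and list the assignments of each group, as in Pătraşcu and Williams (2010). Each listed assignment receives its own normal variable and is selected when that variable is large. The program then checks whether the selected pieces satisfy the formula. The difficulty is that normal variables are unbounded, so a very large value in one group can compensate for a missing selection in another. Our two constructions prevent this in different ways.

## 3 LOWER BOUNDS

### 3.1 Network Programs with Rare Infeasibility

We first consider the network program
$$\min\{\mathbf 1^\top\mathbf x:\ (\mathbf I-\boldsymbol\Pi)^\top\mathbf x\ge\boldsymbol\eta,\ \mathbf x\ge\mathbf 0\},\tag{3}$$
which has the form (1) after surplus variables are added. Node $i$ receives a normal shock $\eta_i$ and passes a proportion $\pi_{ij}\ge0$ of its excess to node $j$. The row sums of $\boldsymbol\Pi$ are at most one, and diagonal entries are allowed.

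**Theorem 1** *Assume SETH and let $0<\beta<1$. No test has an exponent $\alpha<1-\beta$ on the programs (3) with independent shocks and $r\le p^\beta$.*

Given any $\alpha<1$, we may choose $\beta<1-\alpha$. Thus, requiring only that $r$ vanish with $p$ does not permit any improvement in the exponent of naive Monte Carlo. The case $r>p$ also occurs in the asymptotic regime of Ahn and Zheng (2021) whenever $r>0$, because $r$ does not depend on $v$.

To describe the network, take a formula with $K\le(2N)^q$ clauses and divide its variables into $k\ge3$ equal groups. Each group has $M=2^{N/k}$ assignments. Choose positive integers $z$ and $z_0$ with $0\le z-\sqrt{2L/k}\le2$ and $z_0^2/2=L+L^{3/4}+O(\sqrt L)$. Set
$$W=2^qqkK,\qquad \varepsilon=(10W)^{-3},\qquad v=k+\varepsilon\,(K/4-1/8).$$
There are four kinds of nodes.

- A *source* $(j,a)$ for each assignment $a$ of each group $j$. Its shock is $\eta_{ja}=1+2(g_{ja}-z)/((1-\gamma)z)$.
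- A *guard* for each $i\in[k]$. It receives the proportion $\varepsilon$ from every source outside group $i$ and passes all of its excess to itself. Its mean shock is $-\varepsilon(k-1)$.
- A *gate* for each clause and each assignment of its $q$ variables that satisfies it. From source $(j,a)$, it receives the proportion $\varepsilon$ for each of those variables that lies in group $j$ and on which $a$ agrees with the gate. It passes nothing on, and its mean shock is $-\varepsilon(q-1/4)$.
- One isolated node with shock $v(g_0-z_0)$. It keeps $p$ from being too small when the formula is unsatisfiable.

Guards and gates have independent shocks with standard deviation $\varepsilon^3/N$. The row sum at a source is at most $2\varepsilon W<1$.

The guards make the program infeasible when $k-1$ groups compensate for the remaining one. Random costs can play the same role.

**Corollary 1** *Assume SETH, and allow $(\mathbf b,\mathbf c)$ in (1) to be jointly normal with a singular covariance matrix. Then no test has an exponent $\alpha<1$, even on programs that are almost surely feasible and bounded.*

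The objective can be moved into a constraint. The corollary therefore also applies to programs with a random matrix, an extension proposed in Section 5 of Ahn and Zheng (2021).

### 3.2 Programs That Are Always Feasible

We return to deterministic $\mathbf A$ and $\mathbf c$. If $r=0$, the target event is the complement of a convex set, and guards are unavailable. We instead use an error-correcting code to make compensation improbable. For $x\ge1$, define
$$\Gamma(x)=\sum_{n=1}^\infty\frac{x^{-n}}{(n+1)(2n+1)}.$$

**Theorem 2** *Assume SETH. Let $\kappa\ge1$ and $\alpha>0$ satisfy $\alpha<\Gamma(\kappa+\alpha)$. No $\kappa$-test has exponent $\alpha$ on the programs (1) that have a finite value for every $\mathbf b$, even when $\mathbf b$ is standard normal. In particular, no test has exponent $2/9$, and no $\kappa$-test has exponent $1/(6\kappa+1)$.*

By Remark 1, the last assertion applies to approximating $\log p$ within any fixed factor.

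For the construction, choose $\gamma>\alpha$ and $\kappa'>\kappa$ with $\gamma<\Gamma(\kappa'+\gamma)$, which is possible by continuity. Then $\gamma<1$. Put $u=\sqrt{\kappa'+\gamma}$. The following lemma supplies the dimensions of the code.

**Lemma 2** *For every $k$, there are integers $\ell\le k$ and $d_1\ge\dots\ge d_\ell\ge1$ such that, with $D=\sum_i d_i$ and $f_i=\gamma d_i/D$,*
$$u\sqrt i+(k-i)\sqrt{f_{i+1}}<\sqrt k\qquad(0\le i<\ell).\tag{4}$$

**The code.** Let $\mathbb F$ be a finite field of characteristic two with distinct elements $\xi_1,\dots,\xi_k$. Let $V$ be the space of tuples $(P_1,\dots,P_{d_1})$ of polynomials over $\mathbb F$ with $\deg P_n<|\{i:d_i\ge n\}|$. Then $\dim V=D$. Let $E_j:V\to\mathbb F^{d_1}$ evaluate a tuple at $\xi_j$.

Values at $i$ distinct points determine every $P_n$ with $n>d_{i+1}$, where $d_{\ell+1}=0$. This gives the following property.

> **(I)** Once $E_j(w)$ is fixed for $i$ distinct indices $j$, each $E_{j'}(w)$ has at most $|\mathbb F|^{d_{i+1}}$ possible values. For $i=\ell$, the element $w$ is determined.

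We identify assignments with elements $x=(x_1,\dots,x_R)$ of $V^R$, where $|\mathbb F|^{DR}=2^N$. Each *row* $x_\nu$ encodes its own fixed set of Boolean variables. The $j$-th *column* of $x$ is $(E_j(x_\nu))_{\nu\in[R]}$, an element of $\mathcal A=(\mathbb F^{d_1})^R$. An *item* is a pair $(j,a)\in[k]\times\mathcal A$.

For $T\subseteq[R]$, call $w\in V^T$ *admissible* if it satisfies every clause whose variables all belong to rows in $T$. Say that $w$ *matches* $(j,a)$ if $E_j(w_\nu)=a_\nu$ for every $\nu\in T$.

**The program.** Let $t$ be a constant specified in the proof. For every $j\in[k]$ and $T\subseteq[R]$ with $|T|\le t$, introduce a nonnegative measure $y_{j,T}$ on $\mathcal A\times V^T$. The polytope $\mathcal P$ is defined by these linear constraints:

1. $y_{j,T}(a,w)=0$ unless $w$ is admissible and matches $(j,a)$.
2. If $T\subseteq T'$, then $y_{j,T}$ is the marginal of $y_{j,T'}$.
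3. The marginal of $y_{j,T}$ on $V^T$ does not depend on $j$.
4. The common total mass of the measures is at most one.

Write $\mathcal P=\{\mathbf y\in\mathbb R^m:\mathbf A^\top\mathbf y\le\mathbf c\}$. This polytope is bounded and contains $\mathbf 0$. Hence $\mathbf A$ has full row rank, and duality gives a finite value $h(\mathbf b)=\max_{\mathbf y\in\mathcal P}\mathbf b^\top\mathbf y$ for every $\mathbf b$.

The entry of $\mathbf b$ that multiplies $y_{j,\emptyset}(a)$ is $g_{ja}$. All other entries are independent centered normals with standard deviation $1/(mN)$. Rescaling the equations in (1) makes $\mathbf b$ standard normal. The threshold is an integer $v=\sqrt{2kL}+O(1)$.

Inequality (4) has a direct interpretation in units of $\sqrt{2L}$. When the formula is unsatisfiable, the program can collect unusually large values from only $i<\ell$ columns of an assignment, which gives the first term. Those columns restrict the choices in each other column by (I), which gives the second term. The total falls short of the threshold.

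**Remark 2** The ingredients have precedents. The constraints are local consistency constraints in the style of Sherali and Adams (1990), and linear programming decoding is due to Feldman et al. (2005). Stacking Reed–Solomon codes of different rates follows Blokh and Zyablov (1974). Abboud et al. (2017) use codes to create gaps in reductions from SETH. Our analysis adapts row-by-row elimination for interleaved codes (Gopalan et al. 2011) and conditioning until a potential stabilizes (Barak et al. 2011).

## 4 NUMERICAL VALUES OF THE EXPONENTS

All terms of $\Gamma$ are positive, so a partial sum suffices to verify the hypothesis of Theorem 2. Table 1 gives three examples.

Table 1: Exponents excluded under SETH for programs that are always feasible.

| $\kappa$ | Excluded exponent $\alpha$ | First eight terms of $\Gamma(\kappa+\alpha)$ |
|---|---|---|
| 1 | $2/9$ | 0.22272 |
| 2 | $0.1$ | 0.10004 |
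| 5 | $0.035$ | 0.03605 |

In both constructions, $1/\rho$ is bounded by a polynomial in $s$ once $k$ is fixed. The lower bounds therefore concern levels of rarity at which naive Monte Carlo is already a polynomial-time test. They limit how much the degree of that polynomial can be reduced.

## 5 CONCLUDING REMARKS

Under SETH, the method of Ahn and Zheng (2021) cannot be made polynomial in the size of the program while retaining relative variance at most $p^{-o(1)}$ times a polynomial in that size. This holds whatever rule is used to select bases, shift means, or allocate trials. Two questions remain. First, for programs that are always feasible, we have only placed the optimal exponent in $[2/9,1]$. Second, Theorem 2 uses general programs, and it would be useful to obtain an explicit exponent for networks (3) that are always feasible.

## A PROOFS OF THEORETICAL RESULTS

**Proof of Lemma 1.** Suppose that a $\kappa$-test has exponent $\alpha<\gamma$ with constant $C\ge1$. Converting a formula and running the test decides satisfiability in time
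$$\exp\big((3C/k+\alpha+o(1))L\big)=2^{((3C/k+\alpha)/\gamma+o(1))N}.$$
Choose $k$ large enough that $3C/k+\alpha<\gamma$. The coefficient of $N$ is then below one and does not depend on $q$, contradicting SETH. □

For the network in Section 3.1, let $S_j=\sum_a\eta_{ja}^+$. For a literal $\lambda$ in group $j$, let $U(\lambda)$ be the sum of $\eta_{ja}^+$ over the assignments $a$ that make $\lambda$ true. Thus $U(\lambda)+U(\neg\lambda)=S_j$. Regard each gate as a set $\sigma$ of $q$ literals, and define
$$G=\sum_{\text{gates }\sigma}\Big(\sum_{\lambda\in\sigma}U(\lambda)-q+\tfrac14\Big)^+,\qquad h_0=\sum_jS_j+\varepsilon G,\qquad \Delta=\max_i\sum_{j\ne i}S_j-(k-1).$$

**Lemma 3** *(a) If the formula is unsatisfiable and $\Delta\le\varepsilon^2$, then $h_0<v-\varepsilon^2$.*

*(b) Suppose that $(a_1,\dots,a_k)$ satisfies the formula, that $\eta_{ja_j}\in[1-2\varepsilon^2,1-\varepsilon^2]$ for every $j$, and that all other source shocks are nonpositive. Then $\Delta\le-\varepsilon^2$ and $h_0\ge v+\varepsilon^2$.*

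**Proof.** (a) Suppose that $h_0\ge v-\varepsilon^2$, so that $h_0\ge k$. The bound on $\Delta$ gives $S_j\le k$ for every $j$, and hence $G\le W$. Summing the $k$ inequalities contained in $\Delta\le\varepsilon^2$ gives the upper bound in
$$k-\varepsilon W\le\sum_jS_j\le k+2\varepsilon^2.$$
The lower bound and $\Delta\le\varepsilon^2$ imply $S_i\ge1-2\varepsilon W$ for every $i$. The upper bound then implies $S_j\le1+\delta$ for every $j$, where $\delta=2k\varepsilon W$. Note that $qK\delta\le10^{-3}$.

If a gate contributes to $G$, each of its literals has
$$U(\lambda)>3/4-q\delta>(1+\delta)/2,$$
and therefore $U(\lambda)>U(\neg\lambda)$. Assign each variable the value with larger $U$, breaking ties arbitrarily. Every contributing gate agrees with this assignment. Thus each clause has at most one contributing gate, and a violated clause has none. It follows that
$$G\le(K-1)(1/4+q\delta)\le K/4-0.249.$$
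Consequently $h_0\le k+2\varepsilon^2+\varepsilon(K/4-0.249)<v-\varepsilon^2$, a contradiction.

(b) We have $\Delta\le-(k-1)\varepsilon^2$. Each clause has a gate contributing at least $1/4-2q\varepsilon^2$. Hence $h_0\ge k-2k\varepsilon^2+\varepsilon K/4-2qK\varepsilon^3\ge v+\varepsilon^2$. □

**Proof of Theorem 1.** Choose a rational $\gamma\in(0,1-\beta)$ with $\gamma>\alpha$. Take $k$ large enough that $(1-\gamma)(1-2/k)>\beta$. The instance can be written down in time $M^2N^{O(1)}=O(e^{3L/k})$.

Let $\mathcal N$ be the event that every guard and gate shock is within $\varepsilon^3$ of its mean. Then $\mathsf P(\mathcal N^c)\le N^{O(1)}e^{-N^2/2}$.

Raising a source variable above $\eta_{ja}^+$ only increases the cost and tightens the other constraints, so we may fix it at that value. The constraint of a guard says that its shock plus its inflow is nonpositive. On $\mathcal N$, the program is therefore feasible if $\Delta\le-\varepsilon^2$ and infeasible if $\Delta>\varepsilon^2$. When $\mathcal N$ holds and the program is feasible, its value differs from $h_0+v(g_0-z_0)^+$ by at most $2^qK\varepsilon^3\le\varepsilon^2$.

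*Unsatisfiable formulas.* Lemma 3(a) and (2) give
$$p\le\overline\Phi(z_0)+\mathsf P(\mathcal N^c)\le\rho/10.$$

*Satisfiable formulas.* Each of the $k$ interval conditions in Lemma 3(b) places $g_{ja_j}$ in a subinterval of $[0,z]$ of length $\varepsilon^2(1-\gamma)z/2$. Each thus has probability at least $e^{-z^2/2}N^{-O(1)}$. Since $M\le e^{\gamma z^2/2}$, the probability that some other source shock is positive is at most
$$kM\,\overline\Phi\big((1+\gamma)z/2\big)\le k\,e^{-(1-\gamma)^2z^2/8}=o(1).$$
By independence and Lemma 3(b), $p\ge e^{-kz^2/2}N^{-O(1)}\ge e^{-L-O(\sqrt L)}\ge\rho$.

*Infeasibility.* Put $\omega=(1-\gamma)z^2/2$. Then $\mathsf Ee^{\omega\eta_{ja}}=e^{-\gamma z^2/2}\le1/M$, so $\mathsf Ee^{\omega S_j}\le(1+1/M)^M\le e$. On $\mathcal N$, infeasibility requires $\sum_{j\ne i}S_j\ge k-2$ for some $i$. Markov's inequality yields
$$r\le ke^ke^{-\omega(k-2)}+\mathsf P(\mathcal N^c)=O\big(e^{-(1-\gamma)(1-2/k)L}\big).$$
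For every formula, the isolated node ensures that $p\ge(1-r)\overline\Phi(z_0+1)=e^{-(1+o(1))L}$. Hence $r\le p^\beta$ for large $N$, and Lemma 1 applies. □

**Proof of Corollary 1.** Choose a rational $\gamma\in(0,1)$ with $\gamma>\alpha$. Delete the guards and the isolated node, and fix the gate shocks at their means. The resulting program is always feasible and has value $h_0$. Observe that
$$\Delta^+=\max\Big\{\sum_i\Big(\sum_{j\ne i}\sum_a\eta_{ja}w_{ija}-(k-1)w_i\Big):\ 0\le w_{ija}\le w_i,\ \sum_iw_i\le1\Big\}.$$
Adjoin these variables and constraints, with their objective multiplied by $-\Lambda$, where $\Lambda=4+2k/\varepsilon^2$. The combined program has jointly normal costs and right hand side, and its value is $h_0-\Lambda\Delta^+$.

If $\Delta>\varepsilon^2$, then $G\le W\sum_jS_j$ gives $h_0\le2\sum_jS_j\le2k+4\Delta$, so the value is negative. By Lemma 3(a), an unsatisfiable formula therefore has $p=0$. By Lemma 3(b) and the preceding proof, a satisfiable formula has $p\ge\rho$. The argument of Lemma 1 completes the proof. □

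**Proof of Lemma 2.** Define $\vartheta(x)=(1-u\sqrt x)/(1-x)$ on $[0,u^{-2}]$. This function decreases, because the derivative of $(1-uy)/(1-y^2)$ has numerator $2y-u(1+y^2)<0$. Substitution and integration by parts give
$$\int_0^{u^{-2}}\vartheta(x)^2\,dx=-1+\int_0^{1/u}\frac{2u(1-uy)}{1-y^2}\,dy=u\log\frac{u+1}{u-1}+u^2\log(1-u^{-2})-1.$$
Expanding the logarithms shows that this equals $\Gamma(u^2)$, which exceeds $\gamma$.

Let $\ell=\lceil k/u^2\rceil$. By monotonicity, $\overline\gamma=k^{-1}\sum_{i=0}^{\ell-1}\vartheta(i/k)^2$ is at least the integral, so $\overline\gamma>\gamma$. Set $d_{i+1}=\lceil n\vartheta(i/k)^2\rceil$. As $n\to\infty$,
$$kf_{i+1}\longrightarrow(\gamma/\overline\gamma)\,\vartheta(i/k)^2<\vartheta(i/k)^2 .$$
For large $n$ we thus have $\sqrt{kf_{i+1}}<\vartheta(i/k)$ for all $i<\ell$, which is (4). □

**Proof of Theorem 2.** We verify the hypotheses of Lemma 1 in five steps.

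*Step 1: Constants, size, and satisfiable formulas.* By (4), we can choose $\delta\in(0,1/2)$ such that the nonincreasing numbers $\theta_i=\sqrt{2(f_i+2\delta)L}$ satisfy
$$u\sqrt{2iL}+(k-i)\theta_{i+1}\le(1-2\delta)\sqrt{2kL}\qquad(0\le i<\ell).\tag{5}$$
Since $R/L$ is constant, we can choose a constant $\zeta\in(0,1/2)$ with
$$\binom{R}{\lfloor\zeta R\rfloor}|\mathbb F|^{d_1\zeta R}\le e^{\delta L}.\tag{6}$$
Set
$$B=\lceil(u^2+2)/\delta\rceil,\qquad Z=B^\ell,\qquad \tau=\frac{\delta\zeta}{kB},\qquad t=qZ+\lceil Z/\tau\rceil+1.$$
These four numbers do not depend on $N$. The case $i=0$ of (4) gives $|\mathcal A|=e^{f_1L}\le e^{L/k}$. Thus $\mathcal P$ has at most $e^{L/k}N^{O(1)}$ variables and constraints, and the instance can be written down in time $O(e^{3L/k})$.

If $x$ satisfies the formula, let each $y_{j,T}$ be the point mass at the $j$-th column of $x$ and the restriction of $x$ to $T$. This is a point of $\mathcal P$. Its objective value is a centered normal with variance at least $k$, so
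$$p\ge\overline\Phi(v/\sqrt k)\ge e^{-L-O(\sqrt L)}\ge\rho.$$
From now on, suppose that the formula is unsatisfiable.

*Step 2: A likely event.* Call a set $X$ of items *consistent at row $\nu$* if some $w\in V$ has $E_j(w)=a_\nu$ for every $(j,a)\in X$. Call it *consistent* if this holds at every row. A consistent set consists of columns of a single assignment, so its items have distinct indices $j$. There are at most $2^{k+N}=2^ke^{\gamma L}$ such sets.

Let $X$ be consistent with $|X|=i<\ell$. An item is *near* $X$ if adding it to $X$ preserves consistency at all but at most $\zeta R$ rows. By (I) and (6), at most $ke^{(f_{i+1}+\delta)L}$ items are near $X$. A *candidate* for $X$ is a near item $(j,a)\notin X$ with $g_{ja}>\theta_{i+1}$.

Let $\mathcal E$ be the event that all of the following hold:

- (a) Every item has $g_{ja}\le B\sqrt L$.
- (b) Every consistent $X$ has $\sum_{(j,a)\in X}g_{ja}\le u\sqrt{2|X|L}$.
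- (c) Every consistent $X$ with $|X|<\ell$ has fewer than $B$ candidates.
- (d) All entries of $\mathbf b$ other than the $g_{ja}$ have absolute value at most $1/m$, before rescaling.

By union bounds and independence, the respective failure probabilities are at most
$$ke^{L/k-B^2L/2},\qquad 2^ke^{(\gamma-u^2)L},\qquad 2^ke^{\gamma L}(ke^{-\delta L})^B,\qquad 2me^{-N^2/2}.$$
Each is $O(e^{-\kappa'L})$. Since $\kappa'>\kappa$, we have $\mathsf P(\mathcal E^c)\le\rho^\kappa/10$ for large $N$.

It remains to show that $h(\mathbf b)<v$ on $\mathcal E$. Fix an outcome in $\mathcal E$ and a point $\mathbf y\in\mathcal P$. Since $v>0$ and constraints 1–3 are homogeneous, we may assume that the measures have mass one. Denote by $\mathsf Q_T$ their common marginal on $V^T$.

*Step 3: Excluding complete and inconsistent selections.* Declare the empty set *reachable*. If a reachable set $X$ is consistent and $|X|<\ell$, declare reachable every set obtained by adding one candidate for $X$. By (c), there are at most $Z$ reachable sets, and at most $Z$ items occur in them. We call these items *listed*.

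A reachable set is *terminal* if it is inconsistent or has size $\ell$. For each inconsistent one, mark a row at which it is inconsistent. Each consistent terminal set determines an assignment by (I), and that assignment violates a clause. Mark the at most $q$ rows containing the variables of that clause.

Let $T_0$ be the set of marked rows, so that $|T_0|\le qZ$. If $T\supseteq T_0$, no admissible $w\in V^T$ matches all items of a terminal set.

*Step 4: Choosing the rows to condition on.* Let $\Psi(T)$ be the expected number of listed items matched by $w\sim\mathsf Q_T$. Then $0\le\Psi(T)\le Z$. Starting from $T_0$, add a row whenever doing so decreases $\Psi$ by more than $\tau$. At most $Z/\tau$ rows are added, so we stop at a set $T\supseteq T_0$ with $|T|<t$.

By constraint 2, $\Psi(T)-\Psi(T\cup\{\nu\})$ is the expected number of listed items that are matched on $T$ but not at row $\nu$. Hence, for every row $\nu$,
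$$\mathsf Q_{T\cup\{\nu\}}\big(\text{some listed item is matched on }T\text{ but not at }\nu\big)\le\tau.\tag{7}$$

*Step 5: Bounding the objective.* For each admissible $w\in V^T$, choose a largest reachable set $X(w)$ all of whose items are matched by $w$. By Step 3, $X(w)$ is consistent and has size $i=i(w)<\ell$. By maximality, $w$ matches no candidate for $X(w)$.

Define $H_j(w)=g_{ja}$ if $X(w)$ contains an item $(j,a)$ with index $j$, and $H_j(w)=\theta_{i+1}$ otherwise. Every item of $X(w)$ was a candidate for a smaller set, so $H_j(w)\ge\theta_{i+1}>0$ in both cases. By (b) and (5),
$$\sum_jH_j(w)\le(1-2\delta)\sqrt{2kL}.\tag{8}$$

Fix $j$ and draw $(a,w)$ from $y_{j,T}$. For any given row $\nu$, constraint 2 lets us extend this draw to one from $y_{j,T\cup\{\nu\}}$. The extension matches $(j,a)$ by constraint 1. By (7), it also matches all of $X(w)$ with probability at least $1-\tau$. Therefore $X(w)\cup\{(j,a)\}$ is inconsistent at row $\nu$ with probability at most $\tau$. Summing over the rows and applying Markov's inequality, we find that $(j,a)$ is near $X(w)$ with probability at least $1-\tau/\zeta$.

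Since $w$ matches $(j,a)$, this item is not a candidate for $X(w)$. If it is near $X(w)$, it must therefore belong to $X(w)$ or satisfy $g_{ja}\le\theta_{i+1}$. In either case $g_{ja}\le H_j(w)$. Using (a) in the remaining case gives
$$\sum_ay_{j,\emptyset}(a)\,g_{ja}\le\mathsf E_{w\sim\mathsf Q_T}H_j(w)+(\tau/\zeta)B\sqrt L.$$
The law $\mathsf Q_T$ is the same for all $j$. Summing over $j$ and using (8) and (d), we obtain
$$\mathbf b^\top\mathbf y\le(1-2\delta)\sqrt{2kL}+\delta\sqrt L+1<v$$
for large $N$. Thus $p\le\mathsf P(\mathcal E^c)\le\rho^\kappa/10$, and Lemma 1 proves the first assertion.

Finally, $\Gamma(11/9)>2/9$ by Table 1. For $\alpha=1/(6\kappa+1)$, the first term of the series gives $\Gamma(\kappa+\alpha)>1/(6\kappa+6\alpha)>\alpha$. □
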